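# Pricing the Unlikely Type: Ties in Evidence Decide the Long-Run Risk of Belief-Dependent Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RATTL framework of Ganguly and Křetínský, an adversary perturbs each transition by an amount proportional to the entropy of the agent's belief. For one step and two outcomes, this encodes a Conditional Value-at-Risk (CVaR). Over many steps the adversary also influences what the agent ends up believing. How much weight does the planner then give to an environment of small prior probability $\delta$? We show that the long-run value is governed by a coherent risk measure of the hidden type. We determine its tail for all finite, fully supported, identifiable models at small risk sensitivity $\beta$. There are exactly three regimes: the worst-case weight is $(1+O(\beta))\delta$, or $\delta^{1-\Theta(\beta^2)}$, or $\delta^{1-\Theta(\beta)}$. Only the first admits a CVaR bound. The regime depends on whether data from the unlikely type can leave two *other* types tied in Kullback–Leibler divergence. We characterize when the agent can avoid the power law, and compute the exact coefficient of $\beta^2$ for three types with independent signals. A two-armed bandit exhibits all three regimes under its Bayes-optimal policy.

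## 1 The Problem: An Adversary That Writes the Evidence

A robot considers two explanations of its surroundings plausible and gives a third, dangerous one a probability of one in a million. It plans with RATTL [Ganguly and Křetínský, 2026a], so it hedges against a fictitious adversary, Nature, whose budget is proportional to the entropy of the robot's belief. How seriously does it take the third explanation?

The one-step CVaR identity for RATTL suggests that the probability is inflated by a bounded factor. But RATTL applies Bayes' rule to the states that Nature selects. Nature can therefore imitate the rare type until the robot believes in it. This takes about $\ln(1/\delta)$ steps, and Nature's budget during that time comes from the robot's uncertainty about the *other* types. If the imitated data favor one of them, the budget vanishes quickly. If the data keep two of them tied, the budget is renewed again and again. **The weight of a rare type is decided by how the agent would learn if that type were true but missing from its prior.**

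**Contributions.** (i) We identify RATTL's long-run value with a coherent risk measure of the hidden type. (ii) We prove a trichotomy for its tail, and an exact criterion for when the optimized risk has a CVaR bound (§4). (iii) We compute the sharp exponent in the basic tied case (§5). (iv) We give a bandit in which the Bayes-optimal policy suffers the heaviest tail, although another policy avoids it (§6).

## 2 Two Yardsticks for a Rare Type

For a prior $b$ on a finite set $\mathcal Z$ and a loss $\ell:\mathcal Z\to\mathbb R$, CVaR and the Entropic Value-at-Risk have the dual forms [Ahmadi-Javid, 2012]
$$
\mathrm{CVaR}^b_\alpha(\ell)=\max_{\nu\le b/\alpha}\nu\cdot\ell,\qquad
\mathrm{EVaR}^b_\alpha(\ell)=\max_{\mathrm{KL}(\nu\|b)\le-\ln\alpha}\nu\cdot\ell,
$$
where $\nu$ ranges over distributions. Thus a worst-case expectation is bounded by $\mathrm{CVaR}^b_\alpha$ for every loss exactly when it gives each type $z$ weight at most $b(z)/\alpha$. A weight of order $b(z)^\gamma$ with $\gamma<1$ rules out every prior-independent CVaR level, but is compatible with an EVaR bound.

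## 3 The Verdict and Its Risk Measure

**Setting.** The states $\mathcal S$, actions $\mathcal A$ and types $\mathcal Z$ are finite, and $d$ is a metric on $\mathcal S$. Type $z$ has kernel $P_z(\cdot\mid s,a)$, and the reward is $r(s,a)$. A belief $b$ has nominal kernel $\bar P_b=\sum_z b(z)P_z$, Shannon entropy $\mathcal H(b)$ and Bayes update $\psi$. The RATTL operator is
$$
(\mathbb TV)(s,b)=\max_a\Big[r(s,a)+\inf_{W_1(Q,\bar P_b(\cdot\mid s,a))\le\beta\mathcal H(b)}\ \sum_{s'}Q(s')V\big(s',\psi(b,s,a,s')\big)\Big].
$$
To study long horizons we omit terminal states and use the $T$-step values $V_T=\mathbb T^T0$.

A policy $\pi$ may be randomized and history-dependent. A *stationary* policy may be randomized but depends only on the state. Nature sees the history and the current action, and picks a kernel $Q_t$ in the ball. We write $\mathbb Q$ for the resulting law, $\mathbb P_z$ for the law of the same policy under type $z$, and $\mathbb E_t$ for conditioning on the history up to $s_t$. Under every law, the belief $b_t$ is computed by $\psi$.

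**Assumption 1 (Full support).** All transition probabilities are at least some $p_0>0$.

**Assumption 2 (Identifiability under every policy).** For all types $v\ne w$ there is a state $s$ with $P_v(\cdot\mid s,a)\ne P_w(\cdot\mid s,a)$ for every $a$.

Both hold throughout. The first ensures that $\psi$ is defined at every successor Nature can choose. The positive constants $c,C,\beta_0$ depend only on the model unless stated otherwise, and may change between occurrences. We take $0<\beta\le\beta_0\le1$ and $0<\delta\le1/2$.

Theorem 1 shows that $b_t$ converges to a point mass $e_{Z_\infty}$. We call $Z_\infty$ the *verdict*.

**Definition 1 (Long-run risk and weight).** From the initial condition $(s,b)$, let
$$
\rho^\pi_{s,b}(\ell)=\sup_{\text{Nature}}\mathbb E_{\mathbb Q}\,\ell(Z_\infty),\qquad
\omega^\pi_z(s,b)=\sup_{\text{Nature}}\mathbb Q(Z_\infty=z).
$$
Let $\omega_z(\delta)$ be the supremum of $\omega_z^\pi(s,b)$ over all $\pi$, $s$, and $b$ with $b(z)=\delta$.

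Under $\mathbb P_z$, the log-odds $x_t^{vw}=\ln(b_t(v)/b_t(w))$ have drift
$$
\Delta_z^{vw}(s,a)=\mathrm{KL}\big(P_z(\cdot\mid s,a)\,\|\,P_w(\cdot\mid s,a)\big)-\mathrm{KL}\big(P_z(\cdot\mid s,a)\,\|\,P_v(\cdot\mid s,a)\big).
$$
Let $I_z^{vw}$ be the set of long-run averages of this drift under $\mathbb P_z$, over all stationary policies. It is a compact interval. Its endpoints are optimal values of two ordinary average-reward MDPs.

**Definition 2 (Ties).** Consider all pairs of distinct types $v,w\ne z$. The type $z$ is

- *separated* if no interval $I_z^{vw}$ contains $0$;
- *crossing* if some interval contains $0$ in its interior;
- *touching* otherwise.

In addition, $z$ is *locked* by $(v,w)$ if $I_z^{vw}=\{0\}$.

For a given triple we write $b^\delta=\delta e_z+\frac{1-\delta}2(e_v+e_w)$.

## 4 Theoretical Guarantees

Let $g(z)$ be the optimal average reward when the type is known to be $z$. A policy is *greedy* if it always plays an action that attains the average-reward optimality equation of some most probable type.

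**Theorem 1 (Long-run risk).**

(a) *Under every policy and Nature, $b_t\to e_{Z_\infty}$ almost surely, and $\mathbb E_{\mathbb Q}\|b_t-e_{Z_\infty}\|_1\le Ce^{-ct}$.*

(b) *The functional $\rho^\pi_{s,b}$ is coherent, and $b\cdot\ell\le\rho^\pi_{s,b}(\ell)\le\mathrm{EVaR}^b_{\exp(-C\beta^2)}(\ell)$.*

(c) *We have $V_T(s,b)=-T\inf_\pi\rho^\pi_{s,b}(-g)+O(\log T)$. The worst-case $T$-step reward of a greedy policy $\pi$ is $-T\rho^\pi_{s,b}(-g)+O(1)$.*

*Proof sketch.* The Hellinger affinities between types decay geometrically, and a small budget cannot cancel this decay. Nature's expected total budget is therefore finite, and its only lasting effect is on the verdict. See Appendix A. ∎

The main result says when the EVaR bound improves to a CVaR bound.

**Theorem 2 (Tail trichotomy).**

(a) *If $z$ is separated, then $\delta\le\omega_z(\delta)\le(1+C\beta)\delta$.*

(b) *If $z$ is touching, then $c\,\delta^{1-c\beta^2}\le\omega_z(\delta)\le C\delta^{1-C\beta^2}$.*

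(c) *If $z$ is crossing, then $c\,\delta^{1-c\beta}\le\omega_z(\delta)\le C\delta^{1-C\beta}$.*

*In particular, a single CVaR level bounds $\rho^\pi_{s,b}$ for all policies and initial conditions if and only if every type is separated.*

*Proof sketch.* The inflation factor behaves like an exponential moment, under $\mathbb P_z$, of $\beta$ times the entropy accumulated in about $\ln(1/\delta)$ steps. Entropy accumulates only while some log-odds are near zero. Over $n$ steps, the largest expected time spent there is of order $1$, $\sqrt n$ or $n$ in the three cases. A constant factor is thus gained every $\beta^{-2}$ steps in (b), and every $\beta^{-1}$ steps in (c). See Appendix B. ∎

Crossing persists under small changes of the kernels, so the heaviest tail needs no exact symmetry. An agent that chooses its policy well can, however, break every tie except a lock.

**Theorem 3 (What the agent can avoid).**

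(a) *If no type is locked, some stationary policy satisfies $\rho^\pi_{s,b}\le\mathrm{CVaR}^b_{1/(1+C\beta)}$ for all $(s,b)$. Consequently,*
$$
-\mathrm{CVaR}^b_{1/(1+C\beta)}(-g)\ \le\ \lim_{T\to\infty}\frac{V_T(s,b)}T\ \le\ b\cdot g .
$$

(b) *If $z$ is locked by $(v,w)$, then $c\,\delta^{1-c\beta^2}\le\inf_\pi\omega_z^\pi(s,b^\delta)\le C\delta^{1-C\beta^2}$.*

*Hence $\inf_\pi\rho^\pi_{s,b}$ has a CVaR bound of prior-independent level if and only if no type is locked.*

*Proof sketch.* A generic stationary policy makes every unlocked average drift nonzero. Under a lock, the log-odds are a martingale up to a bounded correction, whatever the policy. See Appendix B. ∎

**Remark 1 (Other measures of uncertainty).** The lower bounds use only that the radius is at least $c\beta$ on a certain compact set of beliefs containing no point mass. They survive if $\mathcal H$ is replaced by any nonnegative continuous function that vanishes only at point masses. Rényi and Tsallis entropies of positive order therefore do not remove the power laws.

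## 5 From Orders to Constants: The Exact Exponent

Let $\mathcal Z=\{z,v,w\}$, and let the kernels be independent of $(s,a)$, so that states act as independent signals. Suppose that
$$
\mathrm{KL}(P_z\|P_v)=\mathrm{KL}(P_z\|P_w)=:D.
$$
Under $\mathbb P_z$, the log-odds $x_t=x_t^{vw}$ form a random walk. Its step $\xi$ has mean zero and variance $\sigma^2>0$. Let $\Gamma$ be the closed subgroup of $\mathbb R$ generated by the values of $\xi$. Integration over $\Gamma$ means Lebesgue integration if $\Gamma=\mathbb R$, and $h$ times summation if $\Gamma=h\mathbb Z$.

Let $b_{[x]}$ be the belief on $\{v,w\}$ with log-odds $x$, and define
$$
F(x)=\mathcal H(b_{[x]})\,\mathrm{Lip}_d\big(P_z/\bar P_{b_{[x]}}\big),\qquad
J=\int_\Gamma F,\qquad
\kappa=\frac{J^2}{2\sigma^2D}.
$$
Here $\beta F(x)$ is the largest expected relative increase that Nature can give to a negligible $b(z)$ in one step. Since $F$ decays exponentially and has at most one zero, $0<\kappa<\infty$.

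**Theorem 4 (Sharp exponent).** *For every $\epsilon\in(0,\kappa)$ and every sufficiently small $\beta$, there are $c,C>0$, depending also on $\epsilon$ and $\beta$, such that for all $\pi$, $s$ and $\delta$,*
$$
c\,\delta^{1-(\kappa-\epsilon)\beta^2}\ \le\ \omega^\pi_z(s,b^\delta)\ \le\ C\,\delta^{1-(\kappa+\epsilon)\beta^2}.
$$

*Proof sketch.* Over $\beta^{-2}$ steps, the walk feels $F$ only through its integral $J$. This lets us build sub- and supermartingales from $b(z)^{1-\theta\beta^2}e^{-\beta J|x|/\sigma^2}$, for $\theta<\kappa$ and $\theta>\kappa$ respectively. See Appendix C. ∎

## 6 Worked Example: The Bandit With No Good Arm

The state records whether the last pull succeeded. A success pays $1$, and the two states are at distance $1$. For a parameter $q\in(0,1/2)$, the success probabilities are:

| Type | Left | Right | Prior |
|---|---|---|---|
| $v$ | $3/4$ | $q$ | $(1-\delta)/2$ |
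| $w$ | $q$ | $3/4$ | $(1-\delta)/2$ |
| $z$ | $1/2$ | $1/2$ | $\delta$ |

The myopic policy pulls Left exactly when $x_t^{vw}\ge0$. For two hypotheses that swap the arms, this rule is Bayes-optimal at every horizon [Feldman, 1962]. It remains so here, because all policies earn the same under $z$. It is also greedy. By Theorem 1, its robust average reward is $\frac34-\frac14\omega_z^\pi$, while RATTL's long-run value is $\frac34-\frac14\inf_\pi\omega_z^\pi$.

For fixed $q$ and small $\beta$, the weight of $z$ behaves as follows when $\delta\to0$. The $o(1)$ terms vanish as first $\delta\to0$ and then $\beta\to0$.

| | Bayes-optimal policy | Infimum over policies |
|---|---|---|
| $q<1/4$ | $(1+O(\beta))\delta$ | $(1+O(\beta))\delta$ |
| $q=1/4$ | $\delta^{1-(\kappa+o(1))\beta^2}$ | $\delta^{1-(\kappa+o(1))\beta^2}$ |
| $q>1/4$ | $\delta^{1-\Theta(\beta)}$ | $(1+O(\beta))\delta$ |

To verify the table, note that under $z$ the drift of $x^{vw}$ is $\frac12\ln\frac{3}{16q(1-q)}$ on Left and the opposite on Right. Neither $v$ nor $w$ is locked, since a $3/4$-coin is closer in KL to a fair coin than to a $q$-coin. Theorem 3(a) therefore gives the last column for $q\neq1/4$.

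For $q<1/4$, myopic play gives $|x^{vw}|$ a positive drift, so Lemmas 1(i) and 3 of Appendix B apply. For $q>1/4$, it drives $x^{vw}$ toward zero: the favored arm disappoints, and the agent switches. Lemma 3 and Lemma 4 with $j=1$ then apply.

For $q=1/4$, relabeling the outcomes of Right makes the arms the same experiment, so Theorem 4 applies. Here $\Gamma=(\ln3)\mathbb Z$, $\sigma=\ln3$ and $D=\frac12\ln\frac43$. Writing $p_i=3^i/(1+3^i)$,
$$
\kappa=\frac1{\ln(4/3)}\left(\sum_{i\in\mathbb Z}\frac{4\,|2p_i-1|\,\mathcal H(p_i,1-p_i)}{(1+2p_i)(3-2p_i)}\right)^2\approx12.1 .
$$

The lock need not be exact. The constants of Lemma 4 are uniform for $q\in[1/8,3/8]$, where the drift is $O(|q-1/4|)$ and the step variance is bounded below. Its case $j=2$ shows that *every* policy has weight at least $c\,\delta^{1-c\beta^2}$ whenever $|q-1/4|\le c\beta$.

## 7 Related Work

The closest work is that of Ganguly and Křetínský, who introduce the operator, its Safety Sandwich and the two-point CVaR identity [2026a]. Their companion paper [2026b] gives the mean-plus-Lipschitz formula and a comparison with EVaR. These risk identities concern a single transition. Theorems 1–4 concern the hidden type over an unbounded horizon, and Theorem 3 replaces the frozen-radius floor, in the long run, by a static CVaR. Iancu et al. [2015] compare nested and static risk measures on finite trees. Benyamine et al. [2026] show that very few law-invariant measures of epistemic risk admit dynamic programming. Our $\rho$ lies outside that class, since it depends on the kernels. Running a reference filter under a distorted law also occurs in robust portfolio selection [Au, 2026].

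The belief dynamics behind our regimes are known from misspecified learning. Berk [1966] showed that posteriors can oscillate between KL-equidistant hypotheses, using essentially the coins of our case $q=1/4$. Action-driven cycles appear in Nyarko [1991] and underlie mixed Berk–Nash equilibria [Esponda and Pouzo, 2016]. Among our tools, the exponential-moment bound is due to Khas'minskii [1959], and Lemma 5 is a uniform version of the classical ratio limit theorem for recurrent walks. The expression $\beta^2J^2/(2\sigma^2)$ is the weak-coupling law for one-dimensional bound states [Simon, 1976], also familiar from pinning models [Giacomin, 2007]. Here it is proved against an adaptive adversary. We know of no earlier work relating KL ties to the risk attitude of a correctly specified robust planner.

## 8 Limitations, Future Work, and Conclusion

**Limitations.** (a) The results require full support and $\beta$ below a model-dependent threshold, which shrinks near a tie. (b) The power laws are asymptotic in $\delta$, and the inflation can be mild at moderate priors. (c) The exact coefficient is proved only in the setting of §5. Elsewhere, the deficit in the exponent is determined up to constant factors.

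**Future work.** Natural next steps are the exact coefficients for crossing types and for ties among three or more rivals, and the behavior at large $\beta$.

**Conclusion.** Tying robustness to belief entropy induces a coherent attitude toward the hidden type, but $\beta$ alone does not determine that attitude. A rare environment is inflated by a bounded factor when its data separate its rivals, and by a power of its rarity when they stay tied.

## Appendix A: Full Proof of Theorem 1

Let $L_T=\prod_{t<T}Q_t(s_{t+1})/\bar P_{b_t}(s_{t+1}\mid s_t,a_t)$. This is the density of $\mathbb Q$, up to time $T$, with respect to the mixture $\bar{\mathbb P}=\sum_zb(z)\mathbb P_z$. Since $W_1$ is at least the smallest positive distance times total variation,
$$
|Q_t(s')/\bar P_{b_t}(s'\mid s_t,a_t)-1|\le C\beta\mathcal H(b_t).\tag{1}
$$
Bayes' rule gives $p_0b_t(z)\le b_{t+1}(z)\le b_t(z)/p_0$. For any function $Y$ of the history up to $T$, it also gives
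$$
\mathbb E_{\mathbb Q}[b_T(z)Y]=b(z)\,\mathbb E_z[L_TY].\tag{2}
$$

*Part (a).* Let $\mathrm{Aff}_t(v,w)$ be the sum of $\sqrt{\mathbb P_v\mathbb P_w}$ over histories of length $t$. Extending a history by one step multiplies its contribution by at most $1$. At the state from Assumption 2, the factor is at most $1-c$. In every step, that state receives weight at least $p_0$. Two steps therefore multiply the sum by at most $1-cp_0$, and
$$
\mathrm{Aff}_t(v,w)\le Ce^{-ct}\tag{3}
$$
uniformly in the policy and initial state.

Put $\Phi(b)=\sum_{v\ne w}\sqrt{b(v)b(w)}$. Under $\bar{\mathbb P}$, the mean of $\sqrt{b_t(v)b_t(w)}$ is $\sqrt{b(v)b(w)}\,\mathrm{Aff}_t(v,w)$. Since $L_t\le e^{C\beta t}$, we get $\mathbb E_{\mathbb Q}\Phi(b_t)\le Ce^{-ct}$ for small $\beta$.

Use $-p\ln p\le1-p$ for a largest coordinate of $b$, and $-p\ln p\le\sqrt p$ for the others. This yields
$$
1-\max_z b(z)\le\Phi(b),\qquad \mathcal H(b)\le C\Phi(b)\le C\sum_{v\neq w}e^{-|x^{vw}|/2},\tag{4}
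$$
where the last sum is over the support of $b$. Moreover, $\|b_{t+1}-b_t\|_1\le C(1-\max_z b_t(z))$. Summing over time proves convergence at the stated rate. The limit has $\Phi=0$, so it is a point mass.

*Part (b).* A supremum of expectations is coherent. If Nature plays the nominal kernel, $b_t$ is a martingale and $Z_\infty$ has law $b$. This gives the lower bound. For any Nature, the chain rule, $\mathrm{KL}\le\chi^2$ and (1) give
$$
\mathrm{KL}(\mathbb Q\|\bar{\mathbb P})\le C\beta^2\sum_t\mathbb E_{\mathbb Q}\mathcal H(b_t)^2\le C\beta^2.
$$
Data processing passes this bound to the law of $Z_\infty$.

*Part (c).* By backward induction, $V_T$ is the supremum over policies of the worst-case expected $T$-step reward. A finite MDP with positive transition probabilities has a solution to the optimality equation [Puterman, 1994, §8.4]
$$
g(z)+h_z(s)=\max_a\,[r(s,a)+(P_zh_z)(s,a)].
$$
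Set $h(s,b)=\sum_zb(z)h_z(s)$. Averaging these equations and using (1),
$$
r(s_t,a_t)+\mathbb E_{Q_t}h(s_{t+1},b_{t+1})-h(s_t,b_t)\le b_t\cdot g+C\Phi(b_t).
$$
For a greedy action, (4) shows that the left side is also at least $b_t\cdot g-C\Phi(b_t)$. By telescoping and part (a), the expected reward is always at most $T\,\mathbb E_{\mathbb Q}g(Z_\infty)+C$. If the policy is greedy from time $N$ on, it is at least $T\,\mathbb E_{\mathbb Q}g(Z_\infty)-C(N+1)$.

By part (a), making any policy greedy from time $N$ changes $\mathbb E_{\mathbb Q}g(Z_\infty)$ by at most $Ce^{-cN}$, against each Nature. Take $N=\lceil C\ln T\rceil$ for the first claim and $N=0$ for the second. ∎

## Appendix B: Full Proofs of Theorems 2 and 3

**Lemma 1 (Time near a tie).** *Let $X_t$ be adapted, with increments $\xi_t=X_{t+1}-X_t$ bounded in absolute value by $B$. Let $\mu>0$.*

(i) *If $\mathbb E_t\xi_t\ge\mu$ for all $t$, then $\mathbb E\sum_{t\ge0}e^{-|X_t|/2}\le C$.*

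(ii) *If $\mathbb E_t\xi_t\ge0$ and $\mathbb E_t\xi_{t+1}^2\ge\mu$ for all $t$, then $\mathbb E\sum_{t<n}e^{-|X_t|/2}\le C\sqrt n$.*

*The constants depend only on $B$ and $\mu$.*

*Proof.* (i) Choose $\theta\in(0,1/2]$ with $B(e^{\theta B}-1)\le\mu/2$, and let $f'(x)=e^{-\theta|x|}$. Then
$$
\mathbb E_tf(X_{t+1})-f(X_t)\ge\tfrac\mu2f'(X_t)\ge\tfrac\mu2e^{-|X_t|/2}.
$$
Sum over $t$, using that $f$ has oscillation $2/\theta$.

(ii) Put $N=2\sqrt n$. Let $f'(x)=e^{x/2}$ for $x\le0$, and $f'(x)=2e^{-x/N}-e^{-x/2}$ for $x>0$. Then $f'$ is nonnegative and Lipschitz, $f$ has oscillation $2N$, and $f''\ge\frac12e^{-|x|/2}-2/N$ almost everywhere. Taylor's formula gives
$$
\tfrac14e^{-B/2}\,\mathbb E\sum_{t\le n}e^{-|X_t|/2}\xi_t^2\le2N+(n+1)B^2/N .
$$
Finally, $\mu e^{-|X_t|/2}\le e^{B/2}\,\mathbb E_t[e^{-|X_{t+1}|/2}\xi_{t+1}^2]$. ∎

In the rest of this appendix, $\mathbb E_t$ refers to $\mathbb P_z$.

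**Lemma 2 (Log-odds keep moving).** *Let $v\ne w$ and $u:\mathcal S\to\mathbb R$. The increments of $X_t=x_t^{vw}+u(s_t)$ are bounded. There is $\mu>0$ such that $\mathbb E_t\xi_{t+1}^2\ge\mu$ under every policy.*

*Proof.* Boundedness follows from Assumption 1. Suppose every state $s$ had an action $a(s)$ making the increment identically zero. Then for all $s'$,
$$
P_v(s'\mid s,a(s))\,e^{u(s')}=P_w(s'\mid s,a(s))\,e^{u(s)}.
$$
Summing over $s'$ shows that $e^u$ is harmonic for a positive stochastic matrix, hence constant. The two kernels then agree at every $(s,a(s))$, contradicting Assumption 2. So at some state, every action has a successor with nonzero increment. That state and such a successor occur in the next two steps with probability at least $p_0^2$. ∎

**Lemma 3 (Upper bounds).** *Let $b(z)=\delta$. Every policy satisfies $\omega_z^\pi(s,b)\le C\delta^{1-C\beta}$. Suppose that $\mathbb E_t\sum_{i<n}\mathcal H(b_{t+i})\le G(n)$ for all $t,n$ and all histories.*

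- *If $G(n)\le C$, then $\omega^\pi_z(s,b)\le(1+C\beta)\delta$.*
- *If $G(n)\le C\sqrt n$, then $\omega^\pi_z(s,b)\le C\delta^{1-C\beta^2}$.*

*Proof.* By (1), $L_T\le\prod_{t<T}(1+C\beta\mathcal H(b_t))$. Expand a product of $n$ consecutive factors. By successive conditioning, the terms of degree $i$ have total conditional mean at most $(C\beta G(n))^i$. Hence, when $C\beta G(n)<1$,
$$
\mathbb E_t\prod_{i<n}\big(1+C\beta\mathcal H(b_{t+i})\big)\le\frac1{1-C\beta G(n)}.\tag{5}
$$
By (2) and Theorem 1(a),
$$
\mathbb Q(Z_\infty=z)\le\delta\,\mathbb E_zL_T+Ce^{-cT}.
$$
For bounded $G$, apply (5) and let $T\to\infty$. For the other claims take $T=\lceil C\ln(1/\delta)\rceil$, so that the last term is at most $C\delta$. The general bound follows from $L_T\le e^{C\beta T}$. If $G(n)\le C\sqrt n$, then (5) is at most $2$ for $n=\lfloor c\beta^{-2}\rfloor$, so $\mathbb E_zL_T\le2^{\lceil T/n\rceil}$. ∎

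Fix $m_0\ge2$ such that the right side of (3) is at most $1/50$ for $t\ge m_0$.

**Lemma 4 (Lower bounds).** *Let $z,v,w$ be distinct, and let $X_t=x_t^{vw}+u(s_t)$ have increments bounded by $B$. Fix $m\ge m_0$ and $\mu>0$, and put $Y_t=|X_{t+m}|-|X_t|$. There is $c_*>0$ with the following property. Suppose a policy satisfies condition $j$ below at every multiple $t$ of $m$ with $|X_t|>mB$:*

- *$j=1$: $\mathbb E_tY_t\le-\mu$;*
- *$j=2$: $\mathbb E_tY_t\le c_*\beta$ and $\mathbb E_tY_t^2\ge\mu$.*

*Then $\omega^\pi_z(s,b^\delta)\ge c\,\delta^{1-c\beta^j}$. The constants depend only on $p_0,d,m,B,\mu$ and $\max|u|$.*

*Proof.* Let $T$ be the largest multiple of $m$ with $\delta p_0^{-T}\le1/2$, so that $b_t(z)\le1/2$ up to time $T$. Divide this period into blocks of length $m$. Call a block *near* if $|X_t|\le mB$ at its start, and *far* otherwise.

Throughout a near block, $x^{vw}$ is bounded and $b_t(v)+b_t(w)\ge1/2$, so $\mathcal H(b_t)\ge c$. Nature may therefore play $(1-\lambda)\bar P_{b_t}+\lambda P_z$ with $\lambda=c\beta\le1$. It does so in near blocks. In far blocks and after time $T$, it plays the nominal kernel. Put $k=\lambda/(4mB)$, so that $k|Y_t|\le\lambda/4$. We claim that every block satisfies
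$$
\mathbb E_t\big[(L_{t+m}/L_t)\,e^{-kY_t}\big]\ge1+c\beta^j.\tag{6}
$$

*Near blocks.* Since $1-\lambda+\lambda y\ge y^\lambda$ for $y>0$, we have $L_{t+m}/L_t\ge(b_{t+m}(z)/b_t(z))^\lambda$. The mean of $\ln(b_{t+m}(z)/b_t(z))$ is the KL divergence from the block's law under $z$ to its law under the $b_t$-mixture. By (3) and subadditivity of the square root, these laws have affinity at most $\sqrt{1/2}+2/50<3/4$. By Jensen's inequality, their divergence is at least $2\ln(4/3)>1/2$. A second use of Jensen bounds the left side of (6) below by $e^{\lambda/2-\lambda/4}$.

*Far blocks.* Here $L_{t+m}=L_t$. For $j=1$, use $e^{-y}\ge1-y$. For $j=2$, use $e^{-y}\ge1-y+y^2/4$ on $[-1,1]$, and define $c_*$ by $c_*\beta=k\mu/8$. This proves (6).

Iterating (6),
$$
\mathbb E_zL_T\ge\mathbb E_z[L_Te^{-k|X_T|}]\ge e^{-k|X_0|}(1+c\beta^j)^{T/m}\ge c\,\delta^{-c\beta^j}.
$$
After time $T$ the belief is a $\mathbb Q$-martingale, so (2) gives $\mathbb Q(Z_\infty=z)=\delta\,\mathbb E_zL_T$. ∎

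**Proof of Theorem 2.** For any pair $v\ne w$, possibly including $z$, the optimality equation for minimizing the average drift supplies a function $u$ with
$$
\Delta_z^{vw}(s,a)+(P_zu)(s,a)-u(s)\ge\min I_z^{vw}\quad\text{for all }(s,a).\tag{7}
$$
Thus $x^{vw}_t+u(s_t)$ has drift at least $\min I_z^{vw}$ under every policy. Assumptions 1 and 2 give $\min I_z^{zw}>0$. Swapping a pair negates its interval.

If $z$ is separated, every pair can be ordered so that its minimum is positive. Lemma 1(i) and (4) then give $G(n)\le C$. If $z$ is touching, every pair can be ordered so that its minimum is nonnegative. Lemmas 1(ii) and 2 then give $G(n)\le C\sqrt n$. Lemma 3 yields all three upper bounds.

Nominal play gives the lower bound in (a).

For (b), choose a pair and a stationary policy with average drift zero. The Poisson equation of this policy supplies $u$ such that $X_t=x_t^{vw}+u(s_t)$ is a martingale. In a far block, $X$ keeps its sign. So $\mathbb E_tY_t=0$, and $\mathbb E_tY_t^2\ge\mu$ by Lemma 2 and orthogonality of martingale increments. Apply Lemma 4 with $j=2$.

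For (c), choose a pair and two stationary policies whose average drifts have opposite signs. Over $m$ steps, each changes $x^{vw}$ in expectation by $m$ times its average drift, plus $O(1)$. For large $m$, these changes are at least $1$ and at most $-1$. In each block, use the policy that points toward zero. Apply Lemma 4 with $u=0$ and $j=1$. ∎

**Proof of Theorem 3.** (a) Each average drift is a rational function of the stationary policy's probabilities. If no type is locked, none of these finitely many functions vanishes identically on the convex set of stationary policies. Some policy therefore makes them all nonzero. Under that policy, the Poisson equation corrects each log-odds process to have constant nonzero drift. Lemma 1(i), (4) and Lemma 3 give $\omega^\pi_z(s,b)\le(1+C\beta)b(z)$ for every $z$; this case of Lemma 3 does not use $b(z)\le1/2$. The claims now follow from §2 and Theorem 1.

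(b) Average (7) over the stationary distribution of the uniformly random policy. All weights are positive and the average is zero, so every inequality in (7) is an equality. Hence $x_t^{vw}+u(s_t)$ is a martingale under *every* policy, and Lemma 4 applies as above. For the upper bound, fix any stationary policy. Every corrected log-odds process has constant drift, which is nonnegative after ordering the pair. Apply Lemmas 1(ii), 2 and 3. ∎

## Appendix C: Full Proof of Theorem 4

Let $B$ bound $|\xi|$, and put $F_0(x)=\mathbb E|x+\xi|-|x|$. This function is Lipschitz and vanishes outside $[-B,B]$. We use the convention $\operatorname{sgn}0=1$. Since
$$
\int_{\mathbb R}\big(|x+y|-|x|-y\operatorname{sgn}x\big)\,dx=y^2,
$$
we have $\int_{\mathbb R}F_0=\sigma^2$. If $\Gamma=h\mathbb Z$, then $F_0$ is linear between lattice points. So $\int_\Gamma F_0=\sigma^2$ in both cases.

Each $f\in\{F,F_0\}$ satisfies $|f(x)|\le Ce^{-|x|/2}$, and $|f(x+y)-f(x)|\le C|y|e^{-|x|/2}$ for $|y|\le1$. Write $U_jf(x)=\mathbb E_z[\sum_{t<j}f(x_t)\mid x_0=x]$. Lemma 1(ii) gives $U_n(e^{-|\cdot|/2})\le C\sqrt n$.

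**Lemma 5 (Only the integral matters).** *For $K=F-(J/\sigma^2)F_0$,*
$$
\sup_{x\in\Gamma,\ j\le n}|U_jK(x)|=o(\sqrt n).
$$

*Proof.* For $y\in\Gamma$, let $\epsilon_n(y)$ be the supremum of $n^{-1/2}|U_jf(x+y)-U_jf(x)|$ over $x\in\Gamma$, $j\le n$ and $f\in\{F,F_0\}$. It is even, subadditive and at most $C\min(1,|y|)$. So the points with $\epsilon_n(y)\to0$ form a closed subgroup.

Let $y$ be a value of $\xi$, with probability $p>0$, and let $S_i$ be a sum of $i$ independent steps. Comparing multinomial counts, the total variation distance between $y+S_i$ and $S_{i+1}$ is at most
$$
\tau_i=\tfrac12\,\mathbb E\left|\frac{\mathrm{Bin}(i+1,p)}{(i+1)p}-1\right|,
$$
which tends to zero. Also $|\mathbb E\,U_jf(x+S_i)-U_jf(x)|\le2i\|f\|_\infty$. Thus $\limsup_n\epsilon_n(y)\le C\tau_i$ for every $i$. The subgroup contains every value of $\xi$, so it equals $\Gamma$.

Applying $U_j$ to the convolution identity $F*F_0=F_0*F$ on $\Gamma$ gives
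$$
\int_\Gamma U_jF(x-y)F_0(y)\,dy=\int_\Gamma U_jF_0(x-y)F(y)\,dy .
$$
Therefore $|\sigma^2U_jF(x)-J\,U_jF_0(x)|\le\sqrt n\int_\Gamma\epsilon_n\,(F+F_0)$. The last integral tends to zero by dominated convergence. ∎

Fix $\theta>0$ and set
$$
n=\lfloor\beta^{-2}\rfloor,\quad\delta_0=\beta^4p_0^n,\quad k=\beta J/\sigma^2,\quad\eta=\theta\beta^2,\quad\varphi(x)=e^{-k|x|}.
$$
Call Nature *myopic* if it maximizes the conditional mean of $b_{t+1}(z)$ at each step.

**Lemma 6 (One block).** *Start with $0<b_0(z)\le\delta_0$ and $x_0\in\Gamma$. Put $R=L_n\,(b_n(z)/b_0(z))^{-\eta}$. The following hold as $\beta\to0$, uniformly in the start, the policy and Nature.*

(i) *$\mathbb E_z[R\,\varphi(x_n)/\varphi(x_0)]\le e^{(\kappa-\theta)D}+o(1)$, with equality for myopic Nature.*

(ii) *$\mathbb E_zR\le C$. There is $M$, independent of $\beta$, such that $\mathbb E_zR\le1$ whenever $|x_0|\ge M/\beta$.*

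*Proof.* Write $o_P(1)$ for terms that tend to zero in $\mathbb P_z$-probability, with the same uniformity. All sums run over $t<n$. As in the proof of Theorem 2(b), the expected entropy over any $i$ consecutive steps is at most $C\sqrt i$.

*Step 1: the density.* Write $L_{t+1}/L_t=1+\chi_t$. Then
$$
\mathbb E_z[\chi_t\mid\text{history},a_t]=\sum_{s'}(Q_t-\bar P_{b_t})(s')\frac{P_z(s')}{\bar P_{b_t}(s')}\le\beta\mathcal H(b_t)\,\mathrm{Lip}_d(P_z/\bar P_{b_t}).
$$
Myopic Nature attains equality. Indeed, by full support, for small $\beta$ it can spend its whole budget between two states that attain the Lipschitz constant. Since $b_t(z)\le\beta^4$, the right side is $\beta F(x_t)+O(\beta^3)$. By (1), $\mathbb E_z\sum\chi_t^2\le C\beta^2\sqrt n\to0$. This controls both the martingale part of $\sum\chi_t$ and the error in $\ln(1+\chi_t)=\chi_t+O(\chi_t^2)$. Hence
$$
\ln L_n\le\beta\sum F(x_t)+o_P(1),\tag{8}
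$$
with equality for myopic Nature.

*Step 2: replacing $F$.* By the Markov property and Lemma 5,
$$
\mathbb E_z\Big(\sum K(x_t)\Big)^2\le2\sup_{x\in\Gamma,\,j\le n}|U_jK(x)|\cdot\mathbb E_z\sum|K(x_t)|=o(n).
$$
So $\beta\sum F(x_t)=k\sum F_0(x_t)+o_P(1)$.

*Step 3: the test function.* Let $\xi_t=x_{t+1}-x_t$ and $N_n=\sum\xi_t\operatorname{sgn}x_t$. The terms $|x_{t+1}|-|x_t|-F_0(x_t)-\xi_t\operatorname{sgn}x_t$ are bounded martingale differences that vanish when $|x_t|>B$. Their sum has variance $O(\sqrt n)$. Thus
$$
k(|x_n|-|x_0|)=k\sum F_0(x_t)+kN_n+o_P(1).
$$

*Step 4: the rare type.* The log-likelihood ratios of $z$ against $v$ and against $w$ are both $nD+O_P(\sqrt n)$. The change in the log-odds of $z$ against $\{v,w\}$ lies between them. Since $b_n(z)\le\beta^4$,
$$
\eta\ln(b_n(z)/b_0(z))=\theta D+o_P(1).\tag{9}
$$

Together, these steps give
$$
R\,\varphi(x_n)/\varphi(x_0)\le\exp\big(-\theta D-kN_n+o_P(1)\big),
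$$
with equality for myopic Nature.

We may pass to expectations by uniform integrability. Every fixed moment of $L_n$ is bounded, by (5) with a larger constant on a bounded number of sub-blocks. The other factor of $R$ is at most $p_0^{-\theta}$. The Azuma–Hoeffding inequality bounds every fixed moment of $e^{k|x_n-x_0|}$ and of $e^{-kN_n}$.

Each step of $N_n$ is conditionally distributed as $\xi$ or $-\xi$. Therefore
$$
\mathbb E_ze^{-kN_n}=\exp\big(nk^2\sigma^2/2+O(nk^3)\big)\to e^{J^2/(2\sigma^2)}=e^{\kappa D}.
$$
This proves (i) and the first claim of (ii).

Now let $|x_0|\ge M/\beta$. By Kolmogorov's inequality, the walk stays within $M/(2\beta)$ of its start, except with probability at most $4\sigma^2/M^2$. When it does, $\beta\sum F(x_t)\to0$. By (8), (9) and Cauchy–Schwarz, $\mathbb E_zR\le e^{-\theta D}+C/M+o(1)$. Choose $M$ large. ∎

**Proof of Theorem 4.** Start from $b^\delta$, so that $x_t\in\Gamma$ for all $t$. Take $\beta$ small enough that $\eta<1$. Let $\tau\ge0$ be the first multiple of $n$ with $b_\tau(z)>\delta_0$. For $\zeta\ge0$, put
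$$
\Psi_\zeta(b)=b(z)^{1-\eta}\big(\varphi(x^{vw})+\zeta\big).
$$
By (2), each block satisfies
$$
\mathbb E_{\mathbb Q}\Psi_\zeta(b_n)=b_0(z)^{1-\eta}\,\mathbb E_z\big[R\,(\varphi(x_n)+\zeta)\big],\tag{10}
$$
where time is counted from the start of the block.

*Lower bound.* Take $\theta=\kappa-\epsilon$. Let Nature be myopic before $\tau$ and nominal afterwards. By Lemma 6(i) and (10), $\Psi_0$ is a submartingale along block times, stopped at $\tau$. It is bounded by $1$. On $\{\tau=\infty\}$ the verdict is not $z$, so $\Psi_0(b_t)\to0$. Hence $\mathbb Q(\tau<\infty)\ge\delta^{1-\eta}$. Nominal play after $\tau$ gives
$$
\mathbb Q(Z_\infty=z)\ge\delta_0\,\delta^{1-\eta}.
$$

*Upper bound.* Take $\theta=\kappa+\epsilon$. For every Nature, Lemma 6(i) gives $\mathbb E_z[R\varphi(x_n)]\le(1-c)\varphi(x_0)$. Choose $\zeta>0$ with $\zeta C\le c\,e^{-JM/\sigma^2}$, where $C$ and $M$ come from Lemma 6(ii). Then
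$$
\mathbb E_z[R(\varphi(x_n)+\zeta)]\le\varphi(x_0)+\zeta.
$$
For $|x_0|\ge M/\beta$ this follows from $\mathbb E_zR\le1$. Otherwise it follows from $\varphi(x_0)\ge e^{-JM/\sigma^2}$.

So $\Psi_\zeta$, stopped at $\tau$, is a nonnegative supermartingale along block times. It is at least $\zeta\delta_0^{1-\eta}$ at $\tau$, and the verdict $z$ requires $\tau<\infty$. Therefore
$$
\mathbb Q(Z_\infty=z)\le\frac{1+\zeta}{\zeta\,\delta_0^{1-\eta}}\ \delta^{1-\eta}.\qquad∎
$$
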